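\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Convexity of mutual information along the heat flow\\beyond log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wibisono and Jog proved that mutual information is convex in time along the heat flow when the initial distribution is log-concave. We extend this to every density $V^{-\beta}$ on $\R^n$ with $V$ convex and $\beta\ge n+N_*$, where $N_*$ is a universal constant. For $n\ge3$ this range is optimal up to an additive constant, since convexity can fail for every $\beta<n-2$. For $n\le2$ we prove that unimodality suffices, provided mutual information is finite. Finally, we prove that mutual information is convex for all large time if $\E[|X_0|^2\sqrt{\log(e+|X_0|)}]<\infty$, and that no moment of smaller order guarantees this.
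\end{abstract}

\section{Introduction}

Running the heat equation from a probability distribution amounts to adding Gaussian noise of growing variance to a random variable. Questions about diffusion thus become questions about the Gaussian channel. The first two time derivatives of entropy along this flow have fixed signs: entropy is increasing~\cite{Sta59} and concave~\cite{Cos85}, whatever the initial distribution. The conjectured alternation of all the higher derivatives was recently disproved~\cite{GS26}.

For the mutual information between the initial and the current state, the sign of the second derivative already depends on the initial distribution. Wibisono and Jog~\cite{WJ18} proved that mutual information is convex for all time if this distribution is log-concave. They proved convexity for large time if it is bounded, or has finite fourth moment and Fisher information, and they exhibited mixtures for which convexity fails. There are analogous results for the Ornstein--Uhlenbeck flow~\cite{WJOU18} and for Fokker--Planck flows~\cite{ZFGW25}, and related convexity properties of divergences~\cite{KP23,KO25}. In these works convexity for all time comes from a form of log-concavity. The argument of~\cite{WJ18} needs the current distribution to be log-concave, which never happens if the initial distribution has polynomial tails.

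In this paper we show that much less than log-concavity is needed. Consider the densities $V^{-\beta}$ on $\R^n$ with $V$ convex. For each $\beta$ this class strictly contains the log-concave densities. Our main result is that mutual information is convex for all time as soon as $\beta-n$ exceeds a universal constant. For $n\ge3$ we give counterexamples for every $\beta<n-2$, so the critical exponent is $n+O(1)$. For $n\le2$ there is no restriction on the exponent, and every unimodal density with finite mutual information has the convexity property.

We also find the moment condition that governs eventual convexity. Fisher information is not needed, and the fourth moment can be lowered to the moment of $|x|^2\sqrt{\log(e+|x|)}$. This order of growth cannot be lowered further. In particular, finite variance is not enough.

\section{Background and problem setup}

\subsection{The heat flow}

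Let $X_0$ be a random variable in $\R^n$ and let $Z\sim\N(0,I_n)$ be independent of it. The heat flow is
$$X_t=X_0+\sqrt t\,Z,\qquad t>0.$$
We write $|\cdot|$ for the Euclidean norm of a vector and for the Hilbert--Schmidt norm of a matrix or tensor. We set $\Var(X_0)=\E|X_0-\E X_0|^2$ and $M_4(X_0)=\E|X_0-\E X_0|^4$.

Whenever we discuss the mutual information $I(X_0;X_t)$, we assume it is finite. This is automatic under finite variance, so it is a restriction only in Theorem~\ref{Thm:Unimodal} and its consequences.

\subsection{Mutual information along the heat flow}

Let $U_t=X_0-\E[X_0\,|\,X_t]$ be the estimation error and $\Sigma_t=\Cov(X_0\,|\,X_t)$ the posterior covariance. Define
$$T(t)=\E|U_t|^2=\E\Tr\Sigma_t,\qquad Q(t)=\E|\Sigma_t|^2.$$
Thus $T$ is the minimum mean square error (mmse). The following identities are known~\cite{GSV05,PP09,GWSV11,WJ18}; Appendix~\ref{App:Der} explains why they need no moment assumption.

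\begin{lemma}\label{Lem:Der}
The functions $T$ and $Q$ are finite and continuous on $(0,\infty)$, and
$$\frac{d}{dt}I(X_0;X_t)=-\frac{T(t)}{2t^2},\qquad T'(t)=\frac{Q(t)}{t^2}.$$
\end{lemma}

Consequently, for $q>0$, mutual information is a convex function of $t^q$ on an interval if and only if $T(t)/t^{1+q}$ is nonincreasing there, that is,
\begin{equation}\label{Eq:Crit}
Q(t)\le(1+q)\,t\,T(t).
\end{equation}
Convexity in $t$ is the case $q=1$, and smaller $q$ gives a stronger property.

\subsection{Classes of initial distributions}

For $\beta>0$, let $\cP_\beta$ be the set of probability densities on $\R^n$ of the form
$$\rho=V^{-\beta},\qquad V\colon\R^n\to(0,\infty]\ \text{ convex}.$$
The class $\cP_\beta$ grows as $\beta$ decreases. For $\beta>n$ it describes Borell's $s$-concave measures with full-dimensional support, where $s=-1/(\beta-n)$~\cite{Bor75}.

\begin{example}
A log-concave density $e^{-\psi}$ lies in every $\cP_\beta$, with $V=e^{\psi/\beta}$.
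\end{example}

\begin{example}
For $\beta>n$, the class $\cP_\beta$ contains the Student density proportional to $(1+|x|^2)^{-\beta/2}$ and the density proportional to $(1+\|x\|)^{-\beta}$ for any norm. For these, $X_t$ is not log-concave at any time. The class is closed under invertible affine maps and under conditioning on convex sets.
\end{example}

Following Olshen and Savage~\cite{OS70}, we say $X$ is {\em $\alpha$-unimodal}, for $\alpha>0$, if there is $a\in\R^n$ such that
$$\Pr(X-a\in\lambda A)\le\lambda^\alpha\Pr(X-a\in A)\quad\text{for all $\lambda\ge1$ and all Borel sets $A$.}$$
We say $X$ is {\em self-decomposable} if for each $\lambda>1$ it has the law of $X/\lambda+W$ for some $W$ independent of $X$. Constants, Gaussians and stable laws are self-decomposable.

\begin{example}\label{Ex:Star}
A density on $\R^n$ that is nonincreasing along all rays from some point is $n$-unimodal. This includes every member of every $\cP_\beta$: use a minimizer of the lower semicontinuous hull of $V$. On $\R$, every unimodal distribution, possibly with an atom at its mode, is $1$-unimodal.
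\end{example}

\section{Convexity of mutual information}

We now state our positive results. All proofs are in the Appendix.

\subsection{Perpetual convexity when initial density is a negative power of a convex function}

\begin{theorem}\label{Thm:Main}
There is a universal constant $N_*$ such that the following holds in every dimension $n$. If $X_0$ has a density in $\cP_\beta$ with $\beta\ge n+N_*$, then $t\mapsto I(X_0;X_t)$ is convex for all $t>0$. More generally, if $0<q\le1$ and $\beta\ge n+N_*q^{-100}$, then $I(X_0;X_t)$ is a convex function of $t^q$ for all $t>0$.
\end{theorem}

This contains~\cite[Theorem~1]{WJ18}, since a log-concave distribution has a log-concave density on the affine hull of its support, and noise orthogonal to that hull is irrelevant.

In the log-concave case, \eqref{Eq:Crit} follows from the pointwise bound $\Sigma_t\preceq tI_n$. That bound is false in $\cP_\beta$, so we argue on average. We write $X_0$ as a mixture of log-concave distributions indexed by a scalar $S$, and show that revealing $S$ moves the posterior mean only a little. The main tool is Lemma~\ref{Lem:Overlap}: two strongly log-concave priors have close posterior means on most of the region where their output densities overlap. The number of priors to be compared is controlled by the mmse, which is why the dimension drops out.

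\subsection{Perpetual convexity when initial distribution is unimodal}

The mmse is an infimum of linear functionals of the input law, a viewpoint used by Wu and Verd\'u~\cite{WV12}. Combining it with a dilation gives a second criterion.

\begin{theorem}\label{Thm:Unimodal}
Let $X_0=X'+X''$, where $X'$ is $\alpha$-unimodal and $X''$ is self-decomposable and independent of $X'$. If $I(X_0;X_t)$ is finite, then it is a convex function of $t^{\alpha/2}$ for all $t>0$. In particular, it is convex in $t$ when $\alpha\le2$.
\end{theorem}

Taking $X''=0$ and using Example~\ref{Ex:Star}, we obtain the following.

\begin{corollary}\label{Cor:Low}
Assume mutual information is finite. If $n=1$ and $X_0$ is unimodal, then it is a convex function of $\sqrt t$. If $n=2$ and the density of $X_0$ is nonincreasing along all rays from some point, then it is a convex function of $t$.
\end{corollary}

\subsection{Eventual convexity under a moment condition}

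\begin{theorem}\label{Thm:Event}
If $\E[|X_0|^2\sqrt{\log(e+|X_0|)}]<\infty$, then $t\mapsto I(X_0;X_t)$ is convex for all sufficiently large $t$. If $0<M_4(X_0)<\infty$, then it is convex for all $t\ge\frac{3M_4(X_0)}{2\Var(X_0)}$.
\end{theorem}

The threshold in~\cite[Theorem~3]{WJ18} is $J(X_0)M_4(X_0)/n^2$, where $J$ is the Fisher information. Since $J(X_0)\Var(X_0)\ge n^2$, ours is at most $3/2$ times as large, and it stays finite when $J(X_0)=\infty$.

\section{Nonconvexity of mutual information}

Two families of examples show how far these hypotheses can be relaxed.

\subsection{A spike on a power-law background}

The first family consists of sparse priors, whose mmse is governed by a detection threshold, as in the work of Donoho, Johnstone, Hoch and Stern~\cite{DJHS92}.

\begin{theorem}\label{Thm:Spike}
In each of the following classes there is a compactly supported, radially symmetric initial distribution for which $t\mapsto I(X_0;X_t)$ is not convex:
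\begin{enumerate}
\item the $\alpha$-unimodal distributions, for any $n\ge1$ and $\alpha>2$;
\item the class $\cP_\beta$, for any $n\ge3$ and $0<\beta<n-2$.
\end{enumerate}
\end{theorem}

Thus the value $\alpha=2$ in Theorem~\ref{Thm:Unimodal} is sharp, and Corollary~\ref{Cor:Low} does not extend to $n\ge3$. Let $\beta_n$ be the infimum of the exponents $\beta$ for which mutual information, when finite, is convex for every initial density in $\cP_\beta$ on $\R^n$.

\begin{corollary}\label{Cor:Crit}
We have $\beta_1=\beta_2=0$, and $n-2\le\beta_n\le n+N_*$ for all $n\ge3$.
\end{corollary}

\subsection{Mixture of widely separated point masses}

\begin{theorem}\label{Thm:Lacunary}
Let $\varphi\colon[0,\infty)\to[0,\infty)$ satisfy $\varphi(r)=o(r^2\sqrt{\log r})$ as $r\to\infty$. In every dimension there is a discrete $X_0$ with $\E[|X_0|^2+\varphi(|X_0|)]<\infty$ such that $\frac{d^2}{dt^2}I(X_0;X_t)<0$ along a sequence of times tending to infinity.
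\end{theorem}

\section{Discussion and future work}

We have located the critical exponent for perpetual convexity up to an additive constant, and found the optimal order of the moment that forces eventual convexity.

We have not determined $\beta_n$ exactly for $n\ge3$. The constant $N_*$ given by our proof is very large, and we have not computed it. Corollary~\ref{Cor:Crit} is consistent with $\beta_n=n-2$. An intermediate question is whether $\beta=n$ suffices, which would cover all of Borell's convex measures. An answer may require combining the dilation argument of Theorem~\ref{Thm:Unimodal} with the covariance bounds behind Theorem~\ref{Thm:Main}.

One may also ask whether the log-concavity hypotheses for the Ornstein--Uhlenbeck and Fokker--Planck flows~\cite{WJOU18,ZFGW25} can be weakened in a similar way.

\appendix

Throughout, $c$ and $C$ are positive universal constants and $C_p$ depends only on $p$. Their values may change from line to line. We write $X=X_0$ and $\|F\|_p=(\E|F|^p)^{1/p}$.

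\subsection{Proof of Lemma~\ref{Lem:Der} and two consequences}\label{App:Der}

Since $U_t=-\sqrt t\,(Z-\E[Z\,|\,X_t])$, all moments of $U_t$ and $\Sigma_t$ are bounded locally uniformly in $t$. For fixed $(X,Z)$, the matrix $\Sigma_t$ is continuous in $t$. Hence $T$ and $Q$ are finite and continuous.

In the variable $1/t$, the identities say that the derivatives of $I$ and $T$ are $T/2$ and $-Q$. For inputs with all moments finite, see~\cite{GSV05,PP09,GWSV11}. In general, fix $t_0>t$. Observing $X_t$ is equivalent to observing $X_{t_0}$ and then $X$ in independent Gaussian noise of variance $(1/t-1/t_0)^{-1}$. The posterior given $X_{t_0}$ has all moments finite. Apply the integrated identities to this posterior and average, using Tonelli's theorem and the chain rule for mutual information. \qed

Differentiating Bayes' formula in $Z$, with $X$ fixed, gives
\begin{equation}\label{Eq:Grad}
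\nabla_ZU_t=-\Sigma_t/\sqrt t.
\end{equation}
Next suppose $M_4(X)<\infty$. Then
\begin{equation}\label{Eq:M4}
Q(t)\le M_4(X),\qquad T(t)\ge\Var(X)-M_4(X)/t.
\end{equation}
The first bound is from~\cite{WJ18}, and follows from $|\Sigma_t|\le\Tr\Sigma_t\le\E[|X-\E X|^2\,|\,X_t]$. For the second, dominated convergence in Bayes' formula gives $\E[X\,|\,X_t]\to\E X$ almost surely as $t\to\infty$. So $T(t)\to\Var(X)$ by Fatou's lemma, and we integrate $T'\le M_4(X)/t^2$ over $[t,\infty)$.

\subsection{Estimates for strongly log-concave distributions}

A density is {\em $\tau$-strongly log-concave} if it is $e^{-\tau|x|^2/2}$ times a log-concave function. We use the following standard facts; see~\cite{BL76} for the first two.

\begin{itemize}
\item {\em Pr\'ekopa's theorem.} Marginals of log-concave functions are log-concave.
\item {\em Brascamp--Lieb inequality.} If a density is $e^{-\psi}$ times a log-concave function, with $\psi$ smooth and $\nabla^2\psi\succ0$ on an open convex set carrying the density, then $\Var(f)\le\E[\nabla f\cdot(\nabla^2\psi)^{-1}\nabla f]$. In particular, a $\tau$-strongly log-concave law has Poincar\'e constant at most $1/\tau$ and covariance at most $I_n/\tau$.
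\item {\em Higher moments.} If the Poincar\'e constant is at most $\sigma^2$, then for $p\ge2$ and smooth $F\in L^p$ with values in any Euclidean space,
\begin{equation}\label{Eq:Lp}
\|F-\E F\|_p\le C_p\,\sigma\,\|\nabla F\|_p.
\end{equation}
For $p=2$, sum over coordinates. For $p>2$, apply the Poincar\'e inequality to $|F-\E F|^{p/2}$, then use H\"older's inequality and the bound for the exponent $\max\{2,p/2\}$.
\end{itemize}

The first lemma says that revealing a jointly log-concave scalar moves the mean by a bounded amount.

\begin{lemma}\label{Lem:Slice}
Let $(\hat X,\hat S)\in\R^n\times\R$ have density $e^{-|x|^2/2-W(x,s)}$ with $W$ convex. Then
$$\E\exp\big(|\E[\hat X\,|\,\hat S]-\E\hat X|^2/8\big)\le4.$$
\end{lemma}
\begin{proof}
By Pr\'ekopa's theorem, $F(s,a)=\log\int e^{-|x-a|^2/2-W(x,s)}dx$ is concave. The density of $\hat S$ is $p(s)=e^{F(s,0)}$. With $m(s)=\E[\hat X\,|\,\hat S=s]$, Jensen's inequality gives $F(s,a)\ge\log p(s)+a\cdot m(s)-|a|^2/2$. Taking $a=(m(s)-m(s'))/2$,
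$$\log\sup p\ge\frac{F(s,a)+F(s',-a)}2\ge\log\sqrt{p(s)p(s')}+\frac{|m(s)-m(s')|^2}8.$$
So for an independent copy $\hat S'$ we have $\E e^{|m(\hat S)-m(\hat S')|^2/8}\le(\sup p)(\int\sqrt p)^2$. This is at most $4$, because $\int\sqrt{p(s)p(s')}\,ds\le\int p(\frac{s+s'}2)\,ds=2$ for every $s'$. Apply Jensen's inequality in $\hat S'$ to conclude.
\end{proof}

The next lemma compares two priors. Splitting the observation and controlling the covariance through third moments are ideas from Eldan's stochastic localization~\cite{Eld13}. The use of a short final time window is in the spirit of Norris' lemma~\cite{Nor86}. What matters later is that the exponent $1/3$ is less than $1/2$.

\begin{lemma}\label{Lem:Overlap}
Let $R\ge2$. For $j=1,2$, let $\nu_j$ be $\frac12$-strongly log-concave and supported in a ball of radius $2R$. For $\hat X\sim\nu_j$, let $f_j$ be the density of $\hat X+\sqrt2Z$ and let $m_j(y)=\E[\hat X\,|\,\hat X+\sqrt2Z=y]$. Then for all $\lambda\ge1$ and $p\ge2$,
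$$\int\min\{f_1,f_2\}\,\one\{|m_1-m_2|>15\lambda^3R^{1/3}\}\,dy\le C_p\lambda^{-p}.$$
\end{lemma}
\begin{proof}
Let $\delta=\frac12R^{-2/3}$. With independent standard Gaussians $G,G'$, set
$$\xi=(\tfrac12-\delta)\hat X+\sqrt{\tfrac12-\delta}\,G',\qquad\zeta=\delta\hat X+\sqrt\delta\,G,\qquad y=2(\xi+\zeta).$$
Let $P_j$ be the law of $(\xi,\zeta)$ when $\hat X\sim\nu_j$. Under $P_j$ the variable $y$ has density $f_j$. It is a sufficient statistic, so the law of $(\xi,\zeta)$ given $y$ does not depend on $j$. Combining this conditional law with $\min\{f_1,f_2\}\,dy$ gives a measure dominated by both $P_1$ and $P_2$. It therefore suffices to find events $\mathcal G_j$ with $P_j(\mathcal G_j^c)\le C_p\lambda^{-p}$ such that $|m_1(y)-m_2(y)|\le15\lambda^3R^{1/3}$ on $\mathcal G_1\cap\mathcal G_2$.

{\em Step 1: linearizing the posterior mean.}
Let $a_j$ and $A_j$ be the posterior mean and covariance given $\xi$ for the prior $\nu_j$. Then $A_j\preceq2I_n$ and $\Tr A_j\le4R^2$, so $|A_j|\le3R$. In this step we work under $P_j$ conditionally on $\xi$. The vector $\zeta_j=\zeta-\delta a_j$ is centered, with covariance $\delta I_n+\delta^2A_j$. Poincar\'e constants are subadditive for independent sums, so that of $\zeta_j$ is at most $\delta+2\delta^2\le2\delta$.

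The posterior given $(\xi,\zeta)$ is proportional to $e^{(\xi+\zeta)\cdot x-|x|^2/4}\nu_j(dx)$ and is $1$-strongly log-concave. Its covariance $\Gamma$ satisfies $\Gamma\preceq I_n$ and $\Tr\Gamma\le4R^2$. Write $\langle\cdot\rangle$ for averages under this posterior and $\bar x=x-m_j(y)$. Then
$$\nabla_\zeta\,m_j(y)=\Gamma,\qquad\partial_{\zeta_i}\Gamma=H_i:=\langle\bar x_i\,\bar x\bar x^\top\rangle.$$
By the Cauchy--Schwarz and Poincar\'e inequalities,
$$|H_i|^2=\langle\bar x_i\,(\bar x\cdot H_i\bar x)\rangle\le\sqrt{\Gamma_{ii}}\,\sqrt{4\langle|H_i\bar x|^2\rangle}\le2\sqrt{\Gamma_{ii}}\,|H_i|.$$
Hence $|\nabla_\zeta\Gamma|^2\le4\Tr\Gamma\le16R^2$, and \eqref{Eq:Lp} gives $\|\Gamma-\E\Gamma\|_p\le C_p\sqrt\delta R$. The Poincar\'e inequality for $\zeta$ also gives
$$0\preceq A_j-\E\Gamma=\Cov(m_j(y))\preceq2\delta\,\E[\Gamma^2]\preceq2\delta A_j.$$
So $|A_j-\E\Gamma|\le6\delta R$, and $\|\Gamma-A_j\|_p\le C_p\sqrt\delta R$. The remainder $r_j=m_j(y)-a_j-A_j\zeta_j$ is centered and has gradient $\Gamma-A_j$. By \eqref{Eq:Lp} again,
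$$\|r_j\|_p\le C_p\delta R\le C_p/\sqrt\delta.$$

{\em Step 2: typical events.}
Set $d=a_1-a_2$ and $D=A_1-A_2$, which are functions of $\xi$. Let $\mathcal G_j$ be the event that
\begin{gather*}
|r_j|\le\lambda/\sqrt\delta,\qquad|d\cdot\zeta_j|\le\lambda\sqrt\delta\,|d|,\qquad|D\zeta_j|\le\lambda\sqrt\delta\,|D|,\\
\big|\zeta_j\cdot D\zeta_j-\delta\Tr D-\delta^2\Tr(DA_j)\big|\le\lambda\delta\,|D|.
\end{gather*}
Under $P_j$ given $\xi$, \eqref{Eq:Lp} yields $\|d\cdot\zeta_j\|_p\le C_p\sqrt\delta|d|$ and $\|D\zeta_j\|_p\le C_p\sqrt\delta|D|$. The centered quadratic form has gradient $2D\zeta_j$, so its $L^p$ norm is at most $C_p\delta|D|$. By Markov's inequality, $P_j(\mathcal G_j^c)\le C_p\lambda^{-p}$.

{\em Step 3: the intersection.}
We have $\zeta_2-\zeta_1=\delta d$. On $\mathcal G_1\cap\mathcal G_2$ this gives $\delta|d|^2\le2\lambda\sqrt\delta|d|$, so $|d|\le2\lambda/\sqrt\delta$. Subtracting the two quadratic conditions,
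$$\delta^2|D|^2\le2\lambda\delta|D|+\delta\,|d\cdot D(\zeta_1+\zeta_2)|\le6\lambda^2\delta|D|,$$
so $|D|\le6\lambda^2/\delta$. Finally,
$$m_1(y)-m_2(y)=(I_n-\delta A_2)d+D\zeta_1+r_1-r_2,$$
where $0\preceq I_n-\delta A_2\preceq I_n$. Its norm is at most $(2\lambda+6\lambda^3+2\lambda)/\sqrt\delta\le15\lambda^3R^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Main}}

Let $X$ have density $V^{-\beta}$ with $\beta=n+N$ and $N\ge2^{15}$. Set
$$\Theta=1+T(1)+Q(1)+T(2)+Q(2).$$

We use the standard passage from a convex function to its perspective. Given $X$, let $S$ have the gamma distribution with shape $\beta$ and rate $V(X)$. All Gaussian noises are independent of $(X,S)$. The density of $(X,S)$ is proportional to $s^{\beta-1}e^{-sV(x)}$, so $X$ is $1$-strongly log-concave given $(X_1,S)$. The density of $(SX,S)$ is proportional to $s^{N-1}e^{-sV(u/s)}$, and $sV(u/s)$ is jointly convex in $(u,s)$. By Pr\'ekopa's theorem, the density of $S$ is $s^{N-1}$ times a log-concave function. The Brascamp--Lieb inequality then gives
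\begin{equation}\label{Eq:VarS}
\Var(\log S)\le\frac1{N-1}.
\end{equation}

We first show that confining $S$ to a short interval makes the posterior almost strongly log-concave.

\begin{lemma}\label{Lem:Approx}
Let $t\in\{1,2\}$ and $R\ge2$. There are convex sets $\cK_y$ with $\Pr(X\notin\cK_{X_t})\le4\Theta/R^2$ and the following property. Let $\Delta=[a,(1+R^{-4})a)$ with $a>0$, and suppose $\{X\in\cK_y,\,S\in\Delta\}$ has positive probability given $X_t=y$. Conditionally on $X_t=y$ and this event, $(X,S)$ can be coupled with a pair $(\hat X,\hat S)$ such that:
\begin{enumerate}
\item the density of $(\hat X,\hat S)$ is $e^{-|x|^2/(2t)}$ times a log-concave function of $(x,s)$, and $\hat X$ lies in a fixed ball of radius $2R$;
\item with probability at least $1-6R^{-2}$, we have $\hat S=S$ and $|\hat X-X|\le R^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\E[X\,|\,X_t=y]$ and $b=b(y)=(y-m)/t$, and define
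$$\cK_y=\{x:|x-m|\le R,\ |b\cdot(x-m)|\le R^2\}.$$
For vector fields $F$ in the Gaussian Sobolev space, integration by parts gives $\E(Z\cdot F-\operatorname{div}F)^2=\E|F|^2+\E\Tr((\nabla F)^2)$. Applied to $U_t$ for fixed $X$, with \eqref{Eq:Grad}, this yields
$$\E\big(Z\cdot U_t+\Tr\Sigma_t/\sqrt t\big)^2=T(t)+Q(t)/t.$$
Since $t\,b(X_t)=U_t+\sqrt tZ$, we get $\E|b(X_t)\cdot U_t|\le2T(t)+\sqrt{T(t)+Q(t)}\le3\Theta$. Markov's inequality gives the bound on $\Pr(X\notin\cK_{X_t})$.

Now fix $y$ and translate so that $m=0$. Let $h(x)=b\cdot x-|x|^2/(2t)$. Under the conditioning, $(SX/a,S)$ has density proportional to
$$s^{N-1}e^{-sV(au/s)}\,\one\{au/s\in\cK_y,\ s\in\Delta\}\cdot e^{h(au/s)}.$$
The factor before $e^{h(au/s)}$ is log-concave in $(u,s)$. Define the law of $(\hat X,\hat S)$ by replacing $h(au/s)$ with $h(u)$ and normalizing. Then the first assertion holds. On the support, $u=(s/a)x$ with $x\in\cK_y$ and $1\le s/a\le1+R^{-4}$. So $|u-x|\le R^{-3}$ and $|h(u)-h(x)|\le3R^{-2}$. The ratio of the two normalized densities is thus at least $e^{-6/R^2}$, and their total variation distance is at most $6R^{-2}$. A maximal coupling gives the second assertion.
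\end{proof}

Next we bound the effect of revealing $S$. Let
$$M=\E[X\,|\,X_1,S],\qquad v=M-\E[X\,|\,X_1].$$

\begin{lemma}\label{Lem:Reveal}
We have $\|v\|_{9/2}\le C\Theta^{1/5}$.
\end{lemma}
\begin{proof}
Realize $X_1=(Y+Y')/2$, where $Y$ and $Y'$ are observations of $X$ in independent $\N(0,2I_n)$ noises. Then $X_1$ is sufficient for $(X,S)$. We claim that for each $r\ge45^6$ there is a function $g$ with
\begin{equation}\label{Eq:Claim}
\Pr(|M-g(Y,Y')|>r)\le C\Theta r^{-5}.
\end{equation}
Granting this, let $M'$ be a conditionally independent copy of $M$ given $(Y,Y')$. Since $\Theta\ge1$, the triangle inequality gives $\Pr(|M-M'|>r)\le C\Theta r^{-5}$ for all $r>0$. Integration gives $\|M-M'\|_{9/2}\le C\Theta^{1/5}$, and Jensen's inequality gives the lemma.

{\em Construction of $g$.}
Put $R=r^{5/2}$. Cover $\{s:|\log s-\E\log S|\le R\}$ by $L\le CR^5$ disjoint intervals $\Delta_l=[a_l,(1+R^{-4})a_l)$. Apply Lemma~\ref{Lem:Approx} with $t=2$ to the observation $Y$, and let $\mathcal E_l=\{X\in\cK_Y,\ S\in\Delta_l\}$. By that lemma and \eqref{Eq:VarS}, the probability that no $\mathcal E_l$ occurs is at most $5\Theta R^{-2}=5\Theta r^{-5}$.

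Fix $Y=y$ and keep only the indices with $\Pr(\mathcal E_l\,|\,Y=y)>0$; if there are none, set $g=0$. Let $(\hat X_l,\hat S_l)$ be the pair given by Lemma~\ref{Lem:Approx}. Let $\hat Y_l$ be an observation of $\hat X_l$ in independent $\N(0,2I_n)$ noise, with density $f_l$, and define
$$m_l(y')=\E[\hat X_l\,|\,\hat Y_l=y'],\qquad m_l(y',s)=\E[\hat X_l\,|\,\hat Y_l=y',\hat S_l=s].$$
Let $k(y')$ be the first index maximizing $f_k(y')$, and set $g(y,y')=m_{k(y')}(y')$.

{\em Error of $g$.}
Condition on $Y=y$ and $\mathcal E_l$. Two Gaussians with covariance $2I_n$ and means within $R^{-3}$ are within $R^{-3}$ in total variation. So the coupling of Lemma~\ref{Lem:Approx} extends to the observations in such a way that
$$\hat S_l=S,\qquad\hat Y_l=Y',\qquad|\hat X_l-X|\le1$$
with probability at least $1-7r^{-5}$. On this event,
\begin{equation}\label{Eq:Three}
M-g=\big[M-m_l(Y',S)\big]+\big[m_l(\hat Y_l,\hat S_l)-m_l(\hat Y_l)\big]+\big[m_l(\hat Y_l)-m_{k(\hat Y_l)}(\hat Y_l)\big].
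\end{equation}
We bound the probability that each bracket has norm above $r/3$.

For the first, let $\theta$ be the unit vector in its direction, and zero where this is undefined. Since $S$ determines $l$, the vector $\theta$ is a function of $(Y,Y',S)$. Let $\hat\theta$ be the same function evaluated at $(y,\hat Y_l,\hat S_l)$. On the coupling event, the norm of the bracket is at most
$$|\theta\cdot(X-M)|+1+|\hat\theta\cdot(\hat X_l-m_l(\hat Y_l,\hat S_l))|.$$
Given $(\hat Y_l,\hat S_l)$, the vector $\hat X_l$ is $1$-strongly log-concave. By \eqref{Eq:Lp}, the last term exceeds $r/9$ with probability at most $Cr^{-5}$. We treat the first term after averaging over $y$ and summing over the disjoint events $\mathcal E_l$. Its total contribution is at most the unconditional probability $\Pr(|\theta\cdot(X-M)|>r/9)$. This is at most $Cr^{-5}$, because given $(Y,Y',S)$ the vector $X$ is $1$-strongly log-concave with mean $M$.

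For the second bracket, Lemma~\ref{Lem:Slice} applies to $(\hat X_l,\hat S_l)$ given $\hat Y_l$. It bounds the probability by $4e^{-r^2/72}$.

For the third bracket, note that $f_l=\min\{f_l,f_k\}$ on the set where $k(y')=k$. So the probability is at most
$$\sum_k\int\min\{f_l,f_k\}\,\one\{|m_l-m_k|>r/3\}\,dy'.$$
Each $\hat X_k$ is $\frac12$-strongly log-concave by Pr\'ekopa's theorem. Apply Lemma~\ref{Lem:Overlap} with $\lambda^3=r^{1/6}/45$, for which $15\lambda^3R^{1/3}=r/3$, and with $p=315$. The sum is at most $CLr^{-p/18}\le Cr^{25/2-35/2}=Cr^{-5}$.

Adding these bounds in \eqref{Eq:Three} proves \eqref{Eq:Claim}.
\end{proof}

For large $N$ a single interval contains $S$ with high probability. This controls the largest eigenvalue of the posterior covariance.

\begin{lemma}\label{Lem:Top}
We have $\E(\lambda_{\max}(\Sigma_1)-1)_+\le C\Theta N^{-1/10}$.
\end{lemma}
\begin{proof}
Let $R=((N-1)/16)^{1/10}\ge2$. Choose $\Delta=[a,(1+R^{-4})a)$ so that $\log\Delta$ has midpoint $\E\log S$. By \eqref{Eq:VarS}, $\Pr(S\notin\Delta)\le16R^8/(N-1)=R^{-2}$.

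Apply Lemma~\ref{Lem:Approx} with $t=1$. Given $X_1=y$, it couples $X$ with a vector $\hat X$ satisfying $\Cov(\hat X)\preceq I_n$, so that $|X-\hat X|\le R^{-3}$ except with probability at most
$$\eta(y)=\Pr(X\notin\cK_y\text{ or }S\notin\Delta\,|\,X_1=y)+6R^{-2}.$$
Outside the event $\{X\in\cK_y,S\in\Delta\}$ we draw $\hat X$ independently, and if this event is null we take $\hat X=0$. Note that $\E\eta(X_1)\le11\Theta R^{-2}$.

Write $\E_y$ for expectation given $X_1=y$, and let $(X',\hat X')$ be an independent copy of the coupled pair. For a unit vector $\theta$, we split according to whether both couplings succeed:
$$\theta\cdot\Sigma_1\theta=\tfrac12\E_y(\theta\cdot(X-X'))^2\le\tfrac12(\sqrt2+2R^{-3})^2+\sqrt{\eta(y)}\,\big(\E_y(\theta\cdot(X-X'))^4\big)^{1/2}.$$
Since $U_1=(X-M)+v$, \eqref{Eq:Lp} bounds the fourth moment by $C(1+\E_y|v|^4)$, uniformly in $\theta$. Hence
$$(\lambda_{\max}(\Sigma_1)-1)_+\le CR^{-3}+C\sqrt{\eta(y)}\,(1+\E_y|v|^4)^{1/2}.$$
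By Cauchy--Schwarz and Lemma~\ref{Lem:Reveal}, the expectation is at most $C\Theta/R$.
\end{proof}

The last ingredient rules out a failure of \eqref{Eq:Crit} when the mmse is very small.

\begin{lemma}\label{Lem:Small}
We have $M_4(X)<\infty$. Moreover, if $Q(1)\ge T(1)$, then $T(1)\ge c$.
\end{lemma}
\begin{proof}
We use Gu\'edon's dilation inequality~\cite{Gue99}, in the form given by Fradelizi~\cite[Theorem~1]{Fra09}. If $\mu$ is an $s$-concave probability measure with $s<0$, $B$ is an open ball, and $\lambda B$ is its dilate by $\lambda>1$ about its center, then
$$\mu(B^c)\ge\Big(\frac2{\lambda+1}\,\mu((\lambda B)^c)^s+\frac{\lambda-1}{\lambda+1}\Big)^{1/s}\quad\text{whenever }\mu(\lambda B)<1.$$
The law $\mu$ of $X$ is $(-\frac15)$-concave, since $N\ge5$. Using $(1-p)^{-1/5}\ge1+p/5$, we get
\begin{equation}\label{Eq:Dil}
\mu((\lambda B)^c)\le\Big(1+\frac{(\lambda+1)\mu(B)}{10}\Big)^{-5}.
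\end{equation}
In particular, if a ball of center $x$ and radius $r$ has mass at least $\frac12$, then $\E|X-x|^4\le Cr^4$. So $M_4(X)<\infty$ and $\Var(X)\le Cr^2$. The ball of center $\E X$ and radius $\sqrt{2\Var(X)}$ also has mass at least $\frac12$. Therefore
$$M_4(X)\le C\Var(X)^2\le C_0r^2\Var(X)$$
for a universal $C_0$. Fix a universal $r\in(0,\frac1{20}]$ with $C_0r^2\le\frac13$. If some ball of radius $r$ has mass at least $\frac12$, then \eqref{Eq:M4} gives $Q(1)\le\frac13\Var(X)<T(1)$.

So if $Q(1)\ge T(1)$, every ball $B$ of radius $r$ has mass $p<\frac12$. Then \eqref{Eq:Dil} gives $\mu(11B)\ge6p/(1+6p)\ge3p/2$, and the annulus $A=11B\setminus B$ has mass at least $p/2$.

Condition on $X=x$ in the support of $\mu$, and center $B$ at $x$. In the variable $w=x'-x$, the posterior $\pi(dx')$ given $X_1=x+Z$ has density proportional to $e^{Z\cdot w-|w|^2/2}$ with respect to $\mu$. Let $\bar w$ be the $\mu$-average of $w$ over $A$. Jensen's inequality on $A$ gives
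$$\frac{\pi(B)}{\pi(A)}\le\frac{2e^{(11r)^2/2}}{\mu(B)}\int_Be^{Z\cdot(w-\bar w)}\,d\mu.$$
As $|w-\bar w|\le12r$ on $B$, the expectation over $Z$ is at most $2e^{265r^2/2}<3$. Since $u\mapsto u/(1+u)$ is concave and increasing, $\E\pi(B)\le\frac34$. Thus a posterior sample $X'$, conditionally independent of $X$ given $X_1$, satisfies $\Pr(|X-X'|\ge r)\ge\frac14$. Hence $T(1)=\frac12\E|X-X'|^2\ge r^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Write $\Sigma_1=A+B$, where
$$A=\E[\Cov(X\,|\,X_1,S)\,|\,X_1]\preceq I_n,\qquad B=\E[vv^\top|\,X_1].$$
With $w=\Tr B$, we have
$$|\Sigma_1|^2\le\Tr A+2w+w^2=\Tr\Sigma_1+w+w^2.$$
Lemma~\ref{Lem:Reveal} gives $\|w\|_{9/4}\le C\Theta^{2/5}$, so $\|w+w^2\|_{9/8}\le C\Theta^{4/5}$. Let $\mathcal B$ be the event $\lambda_{\max}(\Sigma_1)>1+q/2$. By Lemma~\ref{Lem:Top}, $\Pr(\mathcal B)\le C\Theta/(qN^{1/10})$. Outside $\mathcal B$ we have $|\Sigma_1|^2\le(1+q/2)\Tr\Sigma_1$. By H\"older's inequality, and since $\frac45+\frac19<1$,
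\begin{equation}\label{Eq:Key}
Q(1)\le\Big(1+\frac q2\Big)T(1)+\E[(w+w^2)\one_{\mathcal B}]\le\Big(1+\frac q2\Big)T(1)+\frac{C\Theta}{(qN^{1/10})^{1/9}}.
\end{equation}

Suppose \eqref{Eq:Crit} fails at some time. By \eqref{Eq:M4}, it holds strictly for all large $t$. By continuity there is a last time of equality, after which \eqref{Eq:Crit} holds. The class $\cP_\beta$ is invariant under scaling, so we may assume this time is $1$. Then
$$Q(1)=(1+q)T(1),\qquad T(2)\le4T(1),\qquad Q(2)\le4T(2).$$
Thus $\Theta\le1+23T(1)$, and Lemma~\ref{Lem:Small} gives $\Theta\le CT(1)$. Now \eqref{Eq:Key} yields $q\le C(qN^{1/10})^{-1/9}$, that is, $N\le C_1q^{-100}$ for a universal $C_1$. The theorem follows with any $N_*>\max\{C_1,2^{15}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Unimodal}}

Translate so that $X'$ is $\alpha$-unimodal about $0$. For a random vector $W$ independent of $Z$, let
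$$F(W)=\inf_g\E|Z-g(W+Z)|^2.$$
Estimating the noise and estimating the signal are equivalent, so $T(t)=tF(X/\sqrt t)$. The functional $F$ has two properties. First, adding an independent vector to $W$ cannot decrease $F$, since the observer could add it herself. Second, if the law of $W$ is at most $\kappa$ times the law of $W'$, then $F(W)\le\kappa F(W')$, since this holds for each $g$.

Let $\lambda>1$. Self-decomposability and the first property, followed by unimodality and the second, give
$$F(X'/\lambda+X''/\lambda)\le F(X'/\lambda+X'')\le\lambda^\alpha F(X'+X'').$$
The hypotheses are invariant under scaling, so $T(\lambda^2t)\le\lambda^{2+\alpha}T(t)$ for every $t>0$. Thus $T(t)/t^{1+\alpha/2}$ is nonincreasing, and Lemma~\ref{Lem:Der} completes the proof. \qed

\subsection{Proof of Theorem~\ref{Thm:Event}}

The second assertion follows from \eqref{Eq:M4}, which gives $2tT(t)-Q(t)\ge2t\Var(X)-3M_4(X)$.

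For the first, we may assume $X$ is not constant. Then $T$ is positive and nondecreasing, so it suffices to show $Q(t)/t\to0$. Gaussian integration by parts and \eqref{Eq:Grad} give
\begin{equation}\label{Eq:IBP}
\E[|U_t|^2\,X\cdot Z]=-\frac2{\sqrt t}\,\E[X\cdot\Sigma_tU_t]=-\frac{2Q(t)}{\sqrt t},
\end{equation}
where the last step conditions on $X_t$.

Let $t\ge e$ and $\Lambda^2=160\,t\log t$. From $U_t=-\sqrt t\,(Z-\E[Z\,|\,X_t])$ and the Cauchy--Schwarz and Jensen inequalities, $\E e^{|U_t|^2/(16t)}\le\E e^{|Z|^2/4}=2^{n/2}$. So $\Pr(|U_t|>\Lambda)\le2^{n/2}t^{-10}$. By H\"older's inequality with exponents $4,2,4$, this event contributes $O(t^{-3/2})$ to the left side of \eqref{Eq:IBP}.

On the complement we use the convex increasing function $\Phi(r)=\int_0^r\min\{u,\Lambda\}^2du$. It satisfies
$$\tfrac13r\min\{r,\Lambda\}^2\le\Phi(r)\le r\min\{r,\Lambda\}^2,\qquad\Phi(\kappa r)\le\max\{1,\kappa^3\}\Phi(r).$$
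Hence $a^2b\le3\Phi(a)+3\Phi(b)$ for $0\le a\le\Lambda$ and $b\ge0$. By convexity and Jensen's inequality, $\E\Phi(|U_t|)\le\E\Phi(2|X|)\le8\E\Phi(|X|)$. Given $X$, the variable $X\cdot Z$ is $\N(0,|X|^2)$, so $\E\Phi(|X\cdot Z|)\le C\E\Phi(|X|)$. Therefore
$$\frac{Q(t)}t\le C\,\E\Big[|X|^2\,\frac{\min\{|X|,\Lambda\}}{\sqrt t}\Big]+O(t^{-2}).$$
The fraction inside the expectation tends to $0$ pointwise. It is at most $1$ when $|X|\le\sqrt t$, and at most $\sqrt{320\log|X|}$ otherwise. Dominated convergence finishes the proof. \qed

\subsection{Proof of Theorem~\ref{Thm:Spike}}

Let $\alpha>2$, and let $\nu$ have density proportional to $|x|^{\alpha-n}$ on the unit ball. For $0<\eta<1$, the law $\mu_\eta=(1-\eta)\delta_0+\eta\nu$ is $\alpha$-unimodal. For $0<u<1$, set $t_u=u/(2\log(1/\eta))$. We claim that for $X\sim\mu_\eta$,
\begin{equation}\label{Eq:Sparse}
\lim_{\eta\to0}\frac{T(t_u)}\eta=\int_{|x|^2<u}|x|^2\,d\nu=\frac\alpha{\alpha+2}\,u^{1+\alpha/2}.
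\end{equation}
For the lower bound, Bayes' formula gives
$$|\E[X\,|\,X_{t_u}=y]|\le\Pr(X\ne0\,|\,X_{t_u}=y)\le\frac\eta{1-\eta}\,e^{|y|^2/(2t_u)}=\frac{\eta^{1-|y|^2/u}}{1-\eta}.$$
For fixed $Z$ and $|x|^2<u$, this tends to $0$ at $y=x+\sqrt{t_u}Z$. Now apply Fatou's lemma.

For the upper bound, take $u'>u$ and use the estimator $y\,\one\{|y|^2>u'\}$. The atom at $0$ contributes at most
$$t_u\,\E[|Z|^2\one\{|Z|^2>u'/t_u\}]=\eta^{u'/u+o(1)}=o(\eta)$$
to its error. The component $\nu$ contributes $\eta\int_{|x|^2\le u'}|x|^2d\nu+o(\eta)$. Letting $u'\downarrow u$ proves \eqref{Eq:Sparse}.

By \eqref{Eq:Sparse}, the ratio of the values of $T(t)/t^2$ at $t_{1/2}$ and at $t_{1/4}$ tends to $2^{\alpha/2-1}>1$. Fix $\eta$ for which this ratio exceeds $1$. Then mutual information is not convex, which proves the first part.

For the second part, take $\alpha=n-\beta>2$ and $\eta$ as above, and let $\kappa=\int_{|x|\le1}|x|^{-\beta}dx$. For $a,\varepsilon>0$, define the convex function
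$$V(x)=\max\{\varepsilon,|x|-a\}\ \text{ for }|x|\le1,\qquad V(x)=\infty\ \text{ otherwise}.$$
For fixed $a$, the integral $\int V^{-\beta}$ decreases continuously from $\infty$ to $0$ as $\varepsilon$ increases. Choose $\varepsilon=\varepsilon(a)$ to make it equal to $\kappa/\eta$. Then $\varepsilon(a)\to0$ as $a\to0$. Indeed, if $\varepsilon(a)\ge\varepsilon_0>0$ along a sequence, dominated convergence would give $\kappa/\eta\le\int_{|x|\le1}\max\{\varepsilon_0,|x|\}^{-\beta}dx\le\kappa$.

The densities $(\eta/\kappa)V^{-\beta}\in\cP_\beta$ therefore converge to $(\eta/\kappa)|x|^{-\beta}$ uniformly on each annulus $\{r\le|x|\le1\}$ with $r>0$. So the corresponding laws converge weakly to $\mu_\eta$. For fixed $t$, the mmse is weakly continuous among laws on the unit ball, by dominated convergence in Bayes' formula (see also~\cite{WV12}). Hence the ratio above still exceeds $1$ for small $a$. \qed

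\subsection{Proof of Theorem~\ref{Thm:Lacunary}}

It suffices to treat $n=1$, since placing $X$ on a line in $\R^n$ does not change mutual information. Let $a_0=0$. For $k\ge1$ and $a_k\ge e$, put
$$\varepsilon_k=\frac k{a_k^2\sqrt{\log a_k}},\qquad L_k=\log\frac1{\varepsilon_k}.$$
By the assumption on $\varphi$, we can choose $a_1,a_2,\dots$ successively so large that
$$\varepsilon_k(1+a_k^2+\varphi(a_k))\le2^{-k-1},\qquad L_k\ge\log a_k,\qquad a_k\ge4L_ka_{k-1},$$
and $\varepsilon_k\le\varepsilon_{k-1}/2$ for $k\ge2$. Let $\varepsilon_0=1-\sum_{k\ge1}\varepsilon_k\ge\frac12$ and $X\sim\sum_{k\ge0}\varepsilon_k\delta_{a_k}$. Then $\E\varphi(|X|)<\infty$ and $T(t)\le\E X^2\le1$.

Fix $k\ge1$. Write $a=a_k$, $L=L_k$ and $t=t_k=a^2/(2L)$, and let $y\in[a,a+t/a]\subset[a,2a]$. Given $X_t=y$, the posterior weight of $a_j$ is proportional to
$$w_j=\varepsilon_j\exp\Big(\frac{2ya_j-a_j^2}{2t}\Big).$$
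We have $w_0\in[\frac12,1]$ and $w_k=e^{a(y-a)/t}\in[1,e]$. For $j<k$ the exponent is at most $4La_{k-1}/a\le1$, so $\sum_{j<k}w_j\le e$. For $j>k$ it is at most $y^2/(2t)\le L+2$, so $\sum_{j>k}w_j\le e^2$. Both $0$ and $a$ thus have posterior probability at least $c$, and $\Sigma_t\ge ca^2$.

The probability that $X_t\in[a,a+t/a]$ is at least $\varepsilon_k\Pr(0\le Z\le1/\sqrt{2L})\ge c\,\varepsilon_k/\sqrt L$. Hence
$$\frac{Q(t_k)}{t_k}\ge c\,\varepsilon_ka_k^2\sqrt{L_k}\ge ck.$$
For large $k$ this exceeds $2T(t_k)$, so the second derivative of mutual information is negative at $t_k$. Finally, $t_k\to\infty$ because $L_k\le3\log a_k$. \qed

\end{document}
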